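# Randomized rounding of κ-splittable multicommodity flows with lower path flow bounds: a guarantee independent of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract** In the minimum-congestion κ-splittable multicommodity flow problem, each of $K$ commodities uses at most κ paths of a directed network, and each path must carry a prescribed minimum flow. In 2016, Białoń compared a randomly rounded solution with the optimal unsplittable flow. He stated a factor that grows with both κ and the number of links. We prove a factor that tends to 1, at a rate independent of the network size, as more paths become available. Let $\kappa_*\le\kappa$ be the largest number of equal parts into which the lower bounds allow every demand to be divided. If $\kappa_*\ge\ln(K+2)$, we find in expected polynomial time a feasible flow whose congestion is at most $1+O(\sqrt{\ln(K+2)/\kappa_*})$ times the unsplittable optimum. Capacities and demands are arbitrary, and the network may contain cycles. Thus $O(\varepsilon^{-2}\ln(K+2))$ paths per commodity give the factor $1+\varepsilon$ whenever the lower bounds permit that many. Relative to our continuous relaxation, this number of paths has the optimal order.

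**Keywords** κ-Splittable flow · Randomized rounding · Multicommodity flow · Additive error

## 1 Introduction

### 1.1 Problem

Dividing a traffic demand among several paths helps to balance link loads. However, each path occupies space in the routing tables, and a very narrow path cannot carry even one connection. The model of Białoń [5] therefore limits the number of paths of a commodity and bounds their flows from below. The goal is to minimize the congestion, that is, the largest ratio of the load of a link to its capacity.

We consider the question behind the main theorem of [5]. Suppose that the demands can be routed unsplittably with congestion α. How large may α be if we must efficiently find a κ-splittable flow that overloads no link?

### 1.2 Related work

Let $m$ be the number of links and $K$ the number of commodities. Flows on a limited number of paths were introduced by Baier, Köhler and Skutella [3].

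Theorem 2 of [5] states that $1/\alpha=\kappa+\sqrt{\ln(8m)/2}$ suffices. We do not use this statement, because its proof has a gap. In step 2 of that proof, the number $|\mathcal K_e^\flat|$ of small commodities is dropped from the denominator of a negative exponent, which does not give an upper bound. Moreover, for κ = 1 the statement would yield an $O(\sqrt{\log m})$-approximation of the unsplittable optimum. The $\Omega(\log m/\log\log m)$ hardness of Chuzhoy, Guruswami, Khanna and Talwar [7] excludes this, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$.

Two classical methods give valid bounds when every demand may be divided into κ equal parts. The rounding of Raghavan and Thompson [13] gives the factor $1+O(\sqrt{\log m/\kappa})$ for $\kappa\ge\log m$. Rounding each commodity separately by flow integrality gives $1+K/\kappa$. Together, they achieve the factor $1+\varepsilon$ with

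$$O\big(\min\{\varepsilon^{-2}\log m,\ \varepsilon^{-1}K\}\big)\tag{1}$$

paths per commodity. Better bounds are known when the paths are short [4, 11] or the commodities have a common source; see Kumar and Swamy [10] and the references there. Martens and Skutella [12] give lower bounds for methods that only select paths from a flow decomposition. We know of no published improvement of the order in (1) for general directed networks and fixed small ε.

Our proof borrows several tools. Exchanging the middle parts of shortest paths is used by Amiri and Wargalla [2] and by Akmal and Wein [1]. The latter also study the order in which directed shortest paths meet. Distance potentials are common in that area; see, e.g., [6]. Grouping demands by powers of two is standard for unsplittable flows [14]. We also use the cut-covering theorem of Kratsch and Wahlström [9].

### 1.3 Contribution of this work

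We show that $O(\varepsilon^{-2}\log(K+2))$ paths per commodity suffice, provided that the lower bounds permit that many (Theorem 3 and Corollary 1). For fixed ε, this is exponentially fewer than the bound in (1) that is independent of $m$. In the language of [5], α can then be taken as $1-\varepsilon$.

The underlying result is an additive rounding theorem (Theorem 2). In any directed graph, a fractional routing of $N\ge3$ unit requests with link loads $x_e$ can be turned into an integral routing with loads

$$x_e+O\big(\sqrt{x_e\ln N}+\ln N\big).\tag{2}$$

This is the Raghavan–Thompson bound with the number of links replaced by the number of requests. The coefficient 1 of $x_e$ is what makes a factor close to 1 possible.

Independent sampling cannot give (2), since a sufficiently long network contains an unlucky link. We instead divide the network into $N^{O(1)}$ cells, in each of which almost all requests are interchangeable. Within a cell, they can be routed together as one commodity.

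For small $\kappa_*$ and large $K$, we do not recover the factor $\sqrt{\log m}$ stated in [5], in agreement with the hardness result above.

Section 2 formulates the problem and Section 3 describes the method. Section 4 proves the guarantee, Section 5 gives a matching family of instances, and Section 6 concludes.

## 2 Problem formulation

We are given a directed graph $G=(V,E)$ with $m=|E|$ links of capacities $c_e>0$, and an integer $\kappa\ge1$. Commodity $k\in\{1,\dots,K\}$ has a source $s(k)$, a different sink $t(k)$ reachable from it, a demand $D(k)>0$ and a lower bound $\phi^{lo}(k)\in[0,D(k)]$. All data are rational.

**(P)** For each $k$, choose at most κ paths from $s(k)$ to $t(k)$ and assign them flows that are at least $\phi^{lo}(k)$ and sum to $D(k)$. Minimize the congestion $\xi^{\max}$.

Let $\mathrm{OPT}_1$ be the optimal value of (P) with κ set to 1. Reading $D(k)/0$ as ∞, define

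$$\kappa_*=\min\Big\{\kappa,\ \min_k\big\lfloor D(k)/\phi^{lo}(k)\big\rfloor\Big\},\qquad \bar K=\min\{K,m\},\qquad L=\ln(\bar K+2).$$

Without lower bounds, $\kappa_*=\kappa$. We also write $\lambda(\theta)=(e^\theta-1)/\theta$ for θ > 0. All constants in the paper, including those in $O(\cdot)$, are absolute.

## 3 Solution method

### 3.1 General scheme

**Algorithm 1** Main algorithm.

1. Solve the continuous subproblem. Keep unchanged the commodities that it routes on one path.
2. If $\kappa_*>\bar K^2$, round each remaining commodity separately and stop.
3. Otherwise, divide the remaining commodities into requests and group the requests by size.
4. For each group, reconstruct paths and remove cycles. Then repeat the rounding of Algorithm 2 until a round succeeds.

Steps 1–3 are described in Sect. 3.2 and step 4 in Sects. 3.3–3.5.

### 3.2 Solving the continuous subproblem

**(C)** Minimize ξ over flows $f_k$ of value $D(k)$ from $s(k)$ to $t(k)$, subject to

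$$\sum_k f_k(e)\le\xi c_e\quad\text{for all }e,\qquad f_k(e)=0\quad\text{whenever }D(k)>\xi c_e.$$

Denote the optimal value by $\xi_0$. An unsplittable flow satisfies these constraints with ξ equal to its congestion, so $\xi_0\le\mathrm{OPT}_1$. We solve (C) with one linear program for each threshold $D(k)/c_e$.

Decompose the solution into paths. Among the weightings of these paths that meet the demands with congestion at most $\xi_0$, take a vertex. It has at most $K+m$ positive weights, so at most $\bar K$ commodities remain split.

In step 2, we round each split flow, link by link, to neighboring multiples of $D(k)/\kappa_*$. Flow integrality allows this while preserving the value.

In step 3, let $\sigma_k$ be the power of two with $D(k)/\kappa_*\le\sigma_k<2D(k)/\kappa_*$. Commodity $k$ gives $n_k=\lceil D(k)/\sigma_k\rceil\le\kappa_*$ *requests*, each with the unit flow $f_k/D(k)$. Requests with equal $\sigma_k$ form a group. The path eventually found for a request will carry the flow

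$$D(k)/n_k\in[\phi^{lo}(k),\sigma_k].\tag{3}$$

Each group has at most $N=(\bar K+2)^3$ requests.

### 3.3 Reconstructing paths

From here to the end of Sect. 3.5, the input is any collection of at most $N$ unit requests, $N\ge3$, with a fractional routing of loads $x_e$. We delete the links with $x_e=0$.

Among the fractional routings with loads at most $x_e$, find one of minimum total load. Let $y_e\ge0$ be optimal dual multipliers of the load constraints, and put $\ell(e)=1+y_e$. By duality, every request is routed on ℓ-shortest paths.

Multiply each flow by $q=N^2$, round it to neighboring integers, and decompose it into $q$ paths. We call these paths *wires*. There are at most $N^3$ wires, all ℓ-shortest, and at most $qx_e+N$ of them use link $e$.

We regard a wire as a sequence of links, in the following abstract setting. A *wire system* consists of *sites* $v$ with lengths $\ell(v)>0$ and of $w$ wires, which are nonempty sequences of distinct sites. Every site lies on a wire. Each wire contributes its own *arc* for each pair of consecutive sites. It also contributes a start half-arc entering its first site and an end half-arc leaving its last site. Thus a site on $\deg(v)$ wires has $\deg(v)$ incoming and $\deg(v)$ outgoing arcs, half-arcs included.

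Finally, each wire $A$ has a *potential* $\psi_A$, defined on all sites, such that

$$\psi_A(v')-\psi_A(v)\le\ell(v)\quad\text{for every arc }(v,v'),\tag{4}$$

with equality on the arcs of $A$.

Initially, the sites are the links used by wires. The value $\psi_A(e)$ is the ℓ-distance from the source of $A$ to the tail of $e$, truncated at the total length of all links.

Two operations turn a wire system into another one:

- *Splitting* a site distributes its wires among copies, which inherit its length and potentials.
- *Cutting* a wire at an arc produces two wires, which inherit its potential.

A *labelling* assigns numbers $\pi_A(a)\ge0$ to all wires $A$ and all arcs and half-arcs $a$. We require that $\sum_A\pi_A(a)=1$, that $\pi_A=1$ on both half-arcs of $A$, and that $\pi_A$ satisfies flow conservation at every site. The *variation* at a site is

$$\omega(v)=\max_A\ \max_{a,a'\text{ incident with }v}|\pi_A(a)-\pi_A(a')|.$$

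A labelling is *optimal* if it minimizes $\sum_v\omega(v)$. Finding one is a linear program.

*Remark 1* If $\pi_A(a)>0$ on an arc $a=(v,v')$, then (4) holds with equality on $a$. Indeed, by conservation, $\sum_{a=(v,v')}\pi_A(a)(\psi_A(v')-\psi_A(v))$ equals the sum of $\ell(v)$ over the arcs $(v,v')$ of $A$. Summing over $A$ gives

$$\sum_A\sum_{a=(v,v')}\pi_A(a)\big(\ell(v)-\psi_A(v')+\psi_A(v)\big)=0,$$

and every term is nonnegative.

### 3.4 Removing cycles

Call a walk $P$ *tight* if (4) is an equality along it for some wire's potential, which we denote by $\psi_P$. A tight walk repeats no site.

*Remark 2* For a tight path $P$ and any wire $A$, the function $\psi_P-\psi_A$ is nondecreasing along $P$. Two common sites of tight paths $P,Q$ occur in the same order on both if and only if $\psi_P-\psi_Q$ takes the same value at them. For equal orders, apply the monotonicity to both paths. For opposite orders, one potential strictly increases while the other strictly decreases.

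We group the common sites of $P$ and $Q$ by the value of $\psi_P-\psi_Q$, and call the groups *blocks*. In an acyclic system, two tight paths have at most one block.

**Splitting.** For each three wires with a common site, fix one such site $v_0$. For each ordered pair $A,B$ of these three, put $\psi_A(v_0)-\psi_B(v_0)$ into a set $O_{AB}$. Let $O_{AA}=\{0\}$. Each of these sets has at most $w$ elements.

Wires $A,B$ through $v$ *agree* at $v$ if $\psi_A(v)-\psi_B(v)\in O_{AB}$. Among any three wires through $v$, two agree: either $v=v_0$, or two of them visit $v$ and $v_0$ in the same order.

At each site, take a maximal set of pairwise disagreeing wires, called leaders. There are at most two. Assign each wire through the site to a leader with which it agrees, and split the site accordingly. Denote the resulting system by $H$.

*Remark 3* Each link has at most two sites in $H$. Call $(A,B,\psi_A(v)-\psi_B(v))$ a *type* when $v$ is a common site of $A$ and $B$ in $H$. Its last entry lies in $O_{AF}+O_{FB}$ for some leader $F$. Hence there are at most $w^5$ types.

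**Cutting.** Compute an optimal labelling of $H$. For $\rho\in(0,1/w)$, call $v$ a *breakpoint* if $\pi_A(a)>\rho\ge\pi_A(a')$ for some wire $A$ and some $a,a'$ incident with $v$. Choose ρ with the fewest breakpoints, and cut all arcs that lead from a breakpoint to another site.

Denote the result by $H^*$ and call its wires *pieces*. Lemma 3 will show that $H^*$ is acyclic and has at most $W=26N^{48}$ pieces.

### 3.5 Randomized rounding

Compute an optimal labelling π of $H^*$, and put $\delta=1/(6W^7)$. Order the sites topologically and divide them into consecutive *slabs*. If the next site has variation above δ, it forms a slab alone. Otherwise, the next slab is the longest stretch of total variation at most δ.

The weakly connected components of the slabs are the *cells*. A piece meets a slab in a contiguous stretch, which lies in one cell. This stretch, together with its entry and exit arcs, is a *passage* of the cell.

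For a cell Γ and a piece $A$, let $\mu_A$ be the minimum of $\pi_A$ over the arcs incident with Γ, half-arcs included. We decompose $\pi_A$ on these arcs into weighted paths of two kinds:

- Each passage is a *regular* path of weight $\mu_A$.
- The remainder $\pi_A-\mu_A$ is nonnegative and conserved at the sites of Γ. We decompose it into entry-to-exit paths, called *irregular*.

Each link has a parameter $\theta_e\in(0,\ln N]$. With a sufficiently large constant $C_1$, a site $v$ of link $e$ receives the budget

$$u(v)=\Big\lceil\lambda(\theta_e)\frac{\deg(v)}q+\frac{C_1\ln N}{\theta_e}\Big\rceil.\tag{5}$$

**Algorithm 2** One round.

1. Each request independently selects one of its $q$ original wires uniformly at random. Place a *token* on the start half-arc of each piece of each selected wire.
2. Process the cells in the order of their slabs. In a cell Γ, do the following.
   - (a) Each token $A$ on an entry arc independently draws one of the paths of $\pi_A$ that begin with this arc, with probability proportional to weight. Tokens that draw irregular paths follow them.
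   - (b) List the passages drawn as regular paths, with repetitions, in a fixed order. Associate the regular tokens with their entries, breaking ties uniformly at random.
   - (c) Using only this list, solve an integral maximum flow problem in Γ. It seeks paths with the same multisets of entry arcs and of exit arcs as the list, with at most $u(v)$ paths through each site $v$. Entries may be paired with exits arbitrarily.
   - (d) If such paths exist, assign them to the list entries according to their entry arcs, and move the regular tokens along them. Otherwise, these tokens follow their drawn passages.
3. For each request, concatenate the routes of its tokens and remove any loops.

The round *succeeds* if all the paths sought in (c) exist, and no cell with more than one site has two irregular tokens.

### 3.6 Run time

There are at most $2m$ sites and $N^3m$ arcs between sites, and only polynomially many values of ρ need to be tried. Thus the preparation and each round take time polynomial in the input size and $N$. Computing (5) with an upward error of at most 1 changes only the constants.

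By Theorem 2, each group needs at most two rounds in expectation. Since $N=(\bar K+2)^3$, Algorithm 1 runs in expected polynomial time. We have not optimized the exponents.

## 4 Solution quality

We shall use the following published result. Vertex cuts in it may contain terminals.

**Theorem 1** (Kratsch and Wahlström [9]) *Let $S,T$ be vertex sets in a digraph, and let $r$ be the size of a minimum $(S,T)$-vertex cut. There is a set of $O(|S||T|r)$ vertices that contains a minimum $(S',T')$-vertex cut for every $S'\subseteq S$ and $T'\subseteq T$.*

We first show that the total variation can be bounded independently of the number of sites.

**Lemma 1** *If any two tight paths in a system of $w$ wires have at most β blocks, then some labelling satisfies $\sum_v\omega(v)\le\beta w^2$.*

*Proof* A *rerouting* is a partition of the arcs and half-arcs into $w$ trails, where trail $A$ joins the two half-arcs of wire $A$. The wires themselves form one. The indicator vectors of a rerouting form a labelling, so by Remark 1 its trails are tight paths. Choose a rerouting uniformly at random, and let $\pi_A(a)$ be the probability that trail $A$ uses $a$.

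Let $p_v^+$ be the probability that $v$ is the last site of a block of some two distinct trails. Define $p_v^-$ in the same way for first sites.

Fix distinct arcs $a,a'$ leaving $v$, and let $P,Q$ be the trails that use them. If $v$ is not last in its block of $P$ and $Q$, let $v'$ be the next site of that block. Exchange the portions of $P$ and $Q$ between $v$ and $v'$. This gives another rerouting. The exchanged portions have no common interior site, so $v'$ is again the next site of the block.

The operation is therefore an involution, and it exchanges the labels of $a$ and $a'$. Hence $|\pi_A(a)-\pi_A(a')|\le p_v^+$. Symmetrically, the values on incoming arcs differ by at most $p_v^-$.

By conservation, $\pi_A$ has the same average on the incoming and on the outgoing arcs of $v$. Thus $\omega(v)\le p_v^++p_v^-$, and the sum over $v$ is at most $2\beta\binom w2$. □

The system $H$ may have cycles, so its blocks need a separate bound. The proof applies Lemma 1 to an auxiliary acyclic system.

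**Lemma 2** *In $H$, a tight path $P$ and a wire $B$ have at most $5w^5$ blocks.*

*Proof* Write $P=(p_1,p_2,\dots)$. For a wire $A$, put $g_A(t)=\psi_P(p_t)-\psi_A(p_t)$, which is nondecreasing in $t$. Call $t$ a *visit* of $A$ if $p_t$ lies on $A$. By a block of $A$ we mean a block of $P$ and $A$. Remark 2 gives the following property.

(R) If $t<t'$ are visits of $A$ in different blocks, then $p_{t'}$ precedes $p_t$ on $A$.

Choose visits $\tau_1<\dots<\tau_M$ of $B$, one from each block. Call the intervals $[\tau_j,\tau_{j+1}]$ *gaps*. A block is *long* if a whole gap lies between two of its visits, endpoints allowed. Since $g_B$ strictly increases across each gap, $B$ has no long block.

1. *Each wire $A$ has at most one long block.* Suppose that it has two. Then there are times
   $$t_1\le\tau_i<\tau_{i+1}\le t_2<t_3\le\tau_j<\tau_{j+1}\le t_4,$$
   where $t_1,t_2$ are visits in one block of $A$ and $t_3,t_4$ are visits in another. Put $\Delta(t)=g_B(t)-g_A(t)=\psi_A(p_t)-\psi_B(p_t)$. We claim that
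   $$\Delta(t_1)<\Delta(\tau_{i+1})\le\Delta(\tau_j)\le\Delta(t_4)\le\Delta(t_1),$$
   which is impossible. The first and third inequalities hold because $g_A$ is constant on $[t_1,t_2]$ and on $[t_3,t_4]$. The second follows from (R) for $B$, since $\psi_A-\psi_B$ is nonincreasing along $B$. The fourth follows from (R) for $A$, since $\psi_A-\psi_B$ is nondecreasing along $A$.

2. *At most $2w^5$ gaps contain a visit that belongs to a long block.* In such a gap, take the earliest such visit $t$, say of wire $A$. If $t$ is the left end of the gap, put $A'=B$. Otherwise, let $A'$ own the arc of $P$ from $p_{t-1}$ to $p_t$; then $t-1$ and $t$ are in the same block of $A'$. In both cases, $t$ is a visit of $A'$ whose block is not long.

   Charge the gap to the type $(A,A',\psi_A(p_t)-\psi_{A'}(p_t))$. Suppose that two nonadjacent gaps, with times $t$ and $t'$, are charged to the same type. By step 1, $g_A(t)=g_A(t')$. Equality of the types then gives $g_{A'}(t)=g_{A'}(t')$, so the block of $A'$ is long, a contradiction. Each type is thus charged at most twice, and Remark 3 applies.

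   Among the other gaps, take those whose indices have the more frequent parity. They form a set $J$ with
   $$|J|\ge(M-1-2w^5)/2.$$
   Visits of any wire in different gaps of $J$ belong to different blocks.

3. *We have $|J|\le w^3$.* In each gap of $J$, choose an inclusion-minimal interval $[a,b]$ whose ends are visits of one wire in different blocks. The gap itself is a candidate, with wire $B$. Call the sites $p_a,\dots,p_{b-1}$ *kept*. Split every site that is not kept into one copy per wire, and denote the resulting system by $H'$.

   Order the kept sites with later gaps first, and by increasing time within a gap. Every wire meets its kept sites in this order. Between gaps, this follows from (R). Within a gap, minimality puts all its visits to kept sites in one block. Hence $H'$ is acyclic, and by Lemma 1 it has a labelling of total variation at most $w^2$. By conservation, the variation is zero outside the kept sites.

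   Fix a gap of $J$, its interval $[a,b]$ and the corresponding wire $A$. Consider the path $R$ in $H'$ that starts at $A$'s copy of $p_b$, follows $A$ to $p_a$, and then follows $P$ to a copy of $p_b$. The only kept sites on $R$ are $p_a,\dots,p_{b-1}$. Indeed, on $A$, the kept sites of later gaps precede $p_b$, and all other kept sites are at or after $p_a$.

   Every potential has equal values at the two ends of $R$, so $R$ is tight for none of them. Some label has value at least $1/w$ on the first arc of $R$. By Remark 1, it vanishes on another arc of $R$. The variations at $p_a,\dots,p_{b-1}$ therefore sum to at least $1/w$. Summing over $J$ gives $|J|/w\le w^2$.

Altogether, $M\le1+2w^5+2w^3\le5w^5$. □

**Lemma 3** *The system $H^*$ is acyclic and has at most $W$ pieces and at most $3W^3/\delta$ cells.*

*Proof* Each common site of tight paths $P,Q$ in $H$ lies on some wire $B$, and

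$$\psi_P-\psi_Q=(\psi_P-\psi_B)-(\psi_Q-\psi_B).$$

By Lemma 2, $P$ and $Q$ have at most $w(5w^5)^2$ blocks. By Lemma 1, an optimal labelling of $H$ has total variation at most $25w^{13}$.

For ρ uniform in $(0,1/w)$, a site $v$ is a breakpoint with probability at most $w^2\omega(v)$. So the chosen ρ has at most $25w^{15}$ breakpoints. The number of pieces is at most $w+25w^{16}\le W$.

A cycle of $H^*$ would be a cycle of $H$ without breakpoints. Some label exceeds ρ on one of its arcs, and hence on all of them. By Remark 1, the cycle would be tight, which is impossible.

Lemma 1 now bounds the total variation in $H^*$ by $W^2$. Any two consecutive slabs have total variation above δ, so there are at most $2W^2/\delta+1\le3W^2/\delta$ slabs. Each has at most $W$ cells. □

Step (c) of Algorithm 2 ignores the destinations of the tokens. The next lemma shows that they nevertheless arrive correctly. The *frontier* consists of the arcs leading from processed to unprocessed sites. Here start half-arcs count as having processed tails, and end half-arcs as having unprocessed heads.

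**Lemma 4** *Condition on the selection in step 1 of Algorithm 2. Before and after each cell, the positions of the tokens are independent, and token $A$ is on a frontier arc $a$ with probability $\pi_A(a)$. In particular, every token finishes on its own end half-arc.*

*Proof* The claim holds initially. Suppose that it holds before a cell. Then the draws are independent, and token $A$ draws each path with probability equal to its weight. If all tokens followed their draws, the claim would hold after the cell.

Condition on the set of regular tokens, and on the positions and draws of the other tokens. For each $A$, all passages have the same weight $\mu_A$. The regular draws are therefore independent and uniform over the passages.

Condition further on the list in step (b). The assignment of regular tokens to its entries is then a uniformly random bijection. Steps (c) and (d) apply to the exits of the list a permutation that depends only on the list. A uniform bijection composed with a fixed permutation is uniform. Thus the joint distribution of the exit positions is the same as if all tokens had followed their draws.

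At the end, the frontier consists of the end half-arcs, and $\pi_A=1$ on that of $A$. □

**Theorem 2** *Suppose that at most $N$ unit requests, $N\ge3$, have a fractional routing with loads $x_e$ in a directed graph. Let $\theta_e\in(0,\ln N]$ for each link. A round of Algorithm 2 succeeds with probability at least $1/2$. A successful round gives each request one path, uses no link with $x_e=0$, and puts at most*

$$\lambda(\theta_e)\,x_e+C_2\frac{\ln N}{\theta_e}\tag{6}$$

*paths on each link $e$, where $C_2$ is a constant.*

Since $\lambda(\theta)\le1+\theta$ for $\theta\le1$, the choice $\theta_e=\min\{1,\sqrt{\ln N/x_e}\}$ gives (2).

*Proof* By Lemma 4, the routes of the tokens of a request concatenate to a walk from its source to its sink. We prove the remaining claims in steps.

1. *One site.* Let $X_v$ count the paths drawn in step (a) that contain a site $v$ of link $e$. If token $A$ can draw a path through $v$, then $v$ lies on a path in the support of $\pi_A$ from the first to the last site of $A$. By Remark 1, $\psi_A(v)$ lies between the potentials of these two sites. The pieces of one original wire share a potential, and their ranges are disjoint. So each request contributes 0 or 1 to $X_v$.

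   The selections are independent. By Lemma 4, the draws in the cell of $v$ are conditionally independent given the selections, and the distribution of each depends only on its piece. Thus the contributions of the requests are independent. Moreover,
   $$\mathbb E X_v=\frac1q\sum_A\ \sum_{a\text{ entering }v}\pi_A(a)=\frac{\deg(v)}q.$$
   Hence $\mathbb E\exp(\theta_eX_v)\le\exp\big(\theta_e\lambda(\theta_e)\deg(v)/q\big)$. Markov's inequality and (5) give
   $$\Pr[X_v>u(v)]\le N^{-C_1}.\tag{7}$$

2. *Few sites decide the flow problem of a cell.* Fix a cell Γ. Replace each of its sites $v$ by $u(v)$ twin vertices, and each internal arc by all arcs between the corresponding twins. For each entry arc, add $W$ sources joined to all twins of its head. For each exit arc, add $W$ sinks in the symmetric way. There are at most $W^2$ sources and $W^2$ sinks.

   Theorem 1 gives a set of $O(W^6)$ vertices in this digraph. Let $Z_\Gamma$ consist of the sites with a twin in that set. If Γ has only one site, let $Z_\Gamma=\Gamma$. The set $Z_\Gamma$ does not depend on the random choices.

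   We claim that step (c) finds its paths whenever $X_v\le u(v)$ for all $v\in Z_\Gamma$. Let the list have $r\le W$ entries. Give each entry its own source and sink, at its entry and exit arcs. It suffices to link these sources to these sinks by $r$ vertex-disjoint paths.

   If this is impossible, Menger's theorem and Theorem 1 give a separating set $Y$ with $|Y|<r$ whose nonterminal vertices are twins of sites in $Z_\Gamma$. For each listed passage, $Y$ contains its source, its sink, or all twins of one of its sites. A site $v$ of the last kind contributes $u(v)$ vertices to $Y$ and lies on at most $X_v\le u(v)$ listed passages. Hence $r\le|Y|$, a contradiction.

   By Lemma 3, $\sum_\Gamma|Z_\Gamma|=O(W^{16})=N^{O(1)}$. For a sufficiently large $C_1$, (7) shows that with probability at least $3/4$ we have $X_v\le u(v)$ on all these sets.

3. *Irregular tokens are rare.* A cell with more than one site is connected and has total variation at most δ. Thus $\pi_A-\mu_A\le\delta$ on each of its at most $W$ entry arcs. Given the selections, tokens are irregular in this cell independently, each with probability at most $W\delta$. The probability that some such cell has two irregular tokens is at most
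   $$\frac{3W^3}\delta\cdot\frac{W^2}2\,(W\delta)^2=\frac14.$$
   Together with step 2, this shows that the round succeeds with probability at least $1/2$.

4. *Loads.* In a successful round, at most $u(v)+1$ tokens pass through each site $v$ of a cell with several sites. For a cell consisting of one site $v$, the number of tokens passing through it is $X_v$. Here we must make the success test of Sect. 3.5 slightly stricter: we also require $X_v\le u(v)$ in every such cell. The event of step 2 already includes this condition, so the probability of success is still at least $1/2$.

   Link $e$ has at most two sites, and their degrees sum to at most $qx_e+N$. Its load is therefore at most
   $$\lambda(\theta_e)\Big(x_e+\frac Nq\Big)+\frac{2C_1\ln N}{\theta_e}+4.$$
   Since $\lambda(\theta_e)\le\exp(\theta_e)\le N$, $q=N^2$ and $\ln N/\theta_e\ge1$, this gives (6). □

We now return to problem (P) and prove the main result.

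**Theorem 3** *Consider any instance of (P), and let $z=L/\kappa_*$. In expected polynomial time, Algorithm 1 finds a feasible solution with*

$$\xi^{\max}\le\begin{cases}\big(1+O(\sqrt z)\big)\,\xi_0&\text{if }z\le1,\\[2pt] O\big(z/(1+\ln z)\big)\,\xi_0&\text{if }z>1.\end{cases}$$

*The same bounds hold with $\mathrm{OPT}_1$ in place of $\xi_0$.*

*Proof* Suppose first that $\kappa_*>\bar K^2$. Each rounded flow decomposes into at most $\kappa_*$ paths whose flows are positive multiples of $D(k)/\kappa_*\ge\phi^{lo}(k)$, so the solution is feasible. A commodity using link $e$ has $D(k)\le\xi_0c_e$. The load of $e$ thus grows by at most

$$\bar K\xi_0c_e/\kappa_*\le\xi_0c_e/\sqrt{\kappa_*}\le\sqrt z\,\xi_0c_e,$$

which is within the stated bounds.

Otherwise, feasibility follows from $n_k\le\kappa_*$ and (3). Apply Theorem 2 to each group, with $\ln N=3L$ and the same θ on all links. Let $x^\sigma_e$ be the fractional load of the requests of size σ. Since $\sigma_kn_k\le(1+2/\kappa_*)D(k)$,

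$$\sum_\sigma\sigma x_e^\sigma\le\Big(1+\frac2{\kappa_*}\Big)\sum_{k\text{ split}}f_k(e).$$

A group uses $e$ only if $x_e^\sigma>0$. By the constraints of (C), this implies $\sigma<2\xi_0c_e/\kappa_*$. These sizes are distinct powers of two, so their sum is below $4\xi_0c_e/\kappa_*$.

Multiply (6) by σ, sum over these groups, and add the unchanged commodities. As $\lambda(\theta)\ge1$, we obtain

$$\frac{\xi^{\max}}{\xi_0}\le\lambda(\theta)\Big(1+\frac2{\kappa_*}\Big)+\frac{12C_2z}\theta.$$

For $z\le1$, take $\theta=\sqrt z$, and use $\lambda(\theta)\le1+\theta$ and $1/\kappa_*\le z$. For $z>1$, take $\theta=1+\frac12\ln z\le3L$, and use $\lambda(\theta)\le\exp(\theta)=O(\sqrt z)=O(z/(1+\ln z))$. □

**Corollary 1** *There is a constant $C$ such that the following holds for $0<\varepsilon<1$. If $\kappa_*\ge C\varepsilon^{-2}\ln(K+2)$, then Algorithm 1 returns a feasible solution with $\xi^{\max}\le(1+\varepsilon)\xi_0$. In particular, it overloads no link when $\mathrm{OPT}_1\le1-\varepsilon$.*

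## 5 Worst-case instances

We show that the number of paths in Corollary 1 has the right order when congestion is compared with $\xi_0$. The construction makes paths unique by choosing their directions on a convex curve, a device known from lower bounds for distance preservers [8].

**Theorem 4** *Let $0<\varepsilon\le1/50$, and let $\kappa\ge3$ satisfy $\varepsilon^2\kappa\ge\ln\kappa$. There is an acyclic instance with unit demands and capacities, no lower bounds, $\xi_0=1$ and $\ln K=O(\varepsilon^2\kappa)$, in which every κ-splittable flow has congestion above $1+\varepsilon$.*

*Proof* Put $d=4\kappa$ and $p=4d^2T+1$, where the integer $T$ is chosen below.

1. *The network.* For $x\in\mathbb Z_p^2$ and $j\in\{1,\dots,2d\}$, a *line* consists of the points $(t,x+t(j,j^2))$ with $0\le t\le T$. There are $K=2dp^2$ lines, and $2d$ of them pass through each point. Take $d$ disjoint copies of this arrangement. Call their $I=d(T+1)p^2$ points *junctions*.

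   At each junction, create two vertex-disjoint links. Independently of the other junctions, assign a uniformly random half of its lines to the first link and the rest to the second. In each copy, connect the consecutive links of each line by private links. Each line is a commodity. Its source is joined to its first link in every copy, and its last link in every copy is joined to its sink.

   A path of the commodity $(x,j)$ stays in one copy. Its directions $j_1,\dots,j_T$ satisfy $\sum j_i\equiv Tj$ and $\sum j_i^2\equiv Tj^2$ modulo $p$. By the choice of $p$ these are equalities, so $\sum(j_i-j)^2=0$. Thus each commodity has exactly $d$ paths, one per copy. Even splitting shows that $\xi_0=1$.

2. *One flow vector.* Take a κ-splittable flow of congestion at most $1+\varepsilon$, and round its path flows down to multiples of $\varepsilon/d$. Each commodity retains at least $1-\varepsilon$. There are at most $(1+d/\varepsilon)^{Kd}$ vectors on this grid. Fix one in which each commodity has at most κ positive entries, with sum at least $1-\varepsilon$.

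   Let $S$ be its total flow through a junction; this does not depend on the random halves. If $S>2+2\varepsilon$ somewhere, the vector has congestion above $1+\varepsilon$. Otherwise, since the average of $S$ is at least $2-2\varepsilon$, at least $3I/4$ junctions have $S\ge2-14\varepsilon$. The average number of lines with positive flow at a junction is at most $d/2$, so at least $I/2$ junctions have at most $d$ such lines. At least $I/4$ junctions have both properties.

   At such a junction, fix $d$ lines that include all those with positive flow. Put $h=\lceil10\varepsilon d\rceil\le11\varepsilon d$. The first link receives exactly $d/2+h$ of these lines with probability
   $$\binom d{d/2+h}^2\Big/\binom{2d}d\ \ge\ (d+1)^{-2}\exp(-O(\varepsilon^2d)).$$
   Given this event, its expected load is $S(1/2+h/d)\ge(1-7\varepsilon)(1+20\varepsilon)\ge1+2\varepsilon$. The load is at most $2+2\varepsilon$, so it exceeds $1+\varepsilon$ with conditional probability at least $\varepsilon/2$. As $\varepsilon^2\kappa\ge\ln\kappa$, the unconditional probability is at least some $\gamma=\exp(-O(\varepsilon^2\kappa))$ that does not depend on $T$.

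3. *All vectors.* By independence, the fixed vector has congestion at most $1+\varepsilon$ with probability at most $\exp(-\gamma I/4)$. Take $T=\lceil8d\ln(1+d/\varepsilon)/\gamma\rceil$. Then $(1+d/\varepsilon)^{Kd}\exp(-\gamma I/4)<1$, so some choice of halves excludes every vector. Finally, $\ln K=O(\ln d+\ln T)=O(\varepsilon^2\kappa)$. □

## 6 Conclusions and further work

In any directed network, $O(\varepsilon^{-2}\log(K+2))$ paths per commodity come within the factor $1+\varepsilon$ of the unsplittable optimum, provided that the lower flow bounds allow that many paths. Theorem 4 shows that this order cannot be improved relative to the relaxation (C). It is an integrality gap, and it does not prove computational hardness relative to $\mathrm{OPT}_1$.

The constants in our bounds are large, and we have not implemented the method. A sharper form of Lemma 2 would reduce them. We also leave open whether $N$ in (2) can be replaced by the number of distinct source–sink pairs when each pair has very many requests.

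## Appendix: List of the most important symbols

| Symbol | Meaning |
|---|---|
| $K$, $m$, $\bar K$ | Numbers of commodities and of links, and their minimum |
| κ, $\kappa_*$ | Path limit, and the limit after accounting for lower bounds |
| $\xi_0$, $\mathrm{OPT}_1$ | Optimal values of (C) and of the unsplittable problem |
| $N$, $q$ | Bound on the number of requests; number of wires per request |
| $w$, $W$ | Number of wires; bound on the number of pieces |
| $\psi_A$ | Potential of wire $A$ |
| π, ω | Labelling and its variation |
| $H$, $H^*$ | Wire system after splitting, and after cutting |
| $u(v)$ | Budget of site $v$ |
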